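\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[comma,numbers,square,sort&compress]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\begin{document}

\title{\bfseries Linear and Exponential Quasi-synchronization Times of Noisy Hegselmann-Krause Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noise is known to synchronize the Hegselmann-Krause (HK) dynamics in a bounded space, but the known proofs give times exponential in the number $n$ of agents. We study the worst-case mean quasi-synchronization time $\tau_n$ in $[-1,1]^d$, for a fixed confidence threshold $\epsilon\le1$ and a fixed i.i.d. zero-mean noise of amplitude $\delta\le\epsilon/2$. On the line, $\tau_n=O(n)$ for every nonzero noise with $\delta<\epsilon/3$. No such statement holds in higher dimensions: for $d\ge2$ and all small $\epsilon$, we construct a noise with a smooth density and amplitude $O(\epsilon^2)$ for which $\tau_n$ is at least exponential in $n$. The same slowdown occurs on the line for coin-flip noise $\pm0.45\epsilon$, below the classical critical amplitude $\epsilon/2$. Conversely, $\tau_n$ has order exactly $n$ in every dimension if $\epsilon\le1/10$, $\delta\le c_d\epsilon^3$ and the support of the noise contains a neighborhood of the origin.
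\end{abstract}

\section{Introduction}

In the Hegselmann-Krause (HK) model \cite{HK}, each of $n$ agents repeatedly replaces its opinion by the average of all opinions within distance $\epsilon$ of its own. The population usually freezes into several clusters. Simulations showed that noise can remove this fragmentation \cite{Mas,Pineda}, and Su, Chen and Hong \cite{SCH} proved it for opinions in an interval. Under zero-mean noise of amplitude $\delta\le\epsilon/2$, all agents become neighbors at a finite random time $T$ and remain so, and the amplitude $\epsilon/2$ is critical. This state is called quasi-synchronization. The whole line was treated in \cite{SGCC}.

Su, Jiang, Yu and Chen \cite{SJYC} asked how $T$ depends on the dimension and the boundedness of the opinion space. Their answer is that dimension matters in an unbounded space, through the transience of random walks, whereas in a bounded space $T$ is integrable in every dimension. For noise to explain or to control the order of a large population, however, one needs to know how $T$ grows with $n$. The arguments for bounded spaces in \cite{SCH,SJYC} wait until all agents receive favorable noise simultaneously, which takes a time exponential in $n$.

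There is reason to expect much better. Without noise, the dynamics freezes in polynomial time in every dimension \cite{BBCN,Martinsson}. With noise, an isolated cluster of $k$ agents performs a random walk with step variance proportional to $1/k$, so clusters should meet within a time of order $n$. For the continuous-time model with Brownian noise (see \cite{Wang}), this picture is described by Garnier, Papanicolaou and Yang \cite{GPY} and developed in \cite{Gerber}. Long waiting times are known in other settings, such as mean-field diffusions with several free-energy wells \cite{Banerjee} and an ordinal variant of the HK model \cite{Hoefer}. These works do not decide which time scale is correct for the model of \cite{SCH,SJYC}.

In this paper, we show that both time scales occur, and that dimension matters in a bounded space too. Fix $\epsilon\le1$ and a nonzero i.i.d. zero-mean noise, and let $\tau_n$ be the supremum of $\E\,T$ over initial opinions in $[-1,1]^d$.
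\begin{itemize}
\item For $d=1$, we have $\tau_n=O(n)$ for every noise with $\delta<\epsilon/3$, and for uniform noise up to $\delta=\epsilon/2$. For fair coin flips $\pm0.45\epsilon$, we have $\tau_n\ge e^{cn}$ for large $n$.
\item For $d\ge2$ and small $\epsilon$, there is a noise with a smooth density and $\delta\le C_0\epsilon^2$ for which $\tau_n\ge e^{cn}$ for large $n$. Thus no bound on $\delta/\epsilon$ alone guarantees fast synchronization.
\item For every $d$, the order of $\tau_n$ is exactly $n$ if $\epsilon\le1/10$, $\delta\le c_d\epsilon^3$ and the support of the noise contains a neighborhood of the origin.
\end{itemize}

The slowdown for $d\ge2$ has a geometric cause. When two clusters are about $\epsilon$ apart, each sees only the fringe of the other, and the resulting attraction need not point along the line between them. On a large ring of clusters, this small deflection can exactly offset the contraction due to curvature. The noise then holds the ring open.

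Section \ref{sec:model} introduces the model. Section \ref{sec:main} treats first the linear and then the exponential case. Section \ref{sec:end} discusses the results and their limits.

\section{Model and preliminaries}\label{sec:model}

Let $\V=\{1,\dots,n\}$ with $n\ge2$, let $\epsilon\in(0,1]$, and let $x_i(t)\in[-1,1]^d$ be the state of agent $i$ at time $t$. Write $\|\cdot\|$ for the Euclidean norm. The neighbor set and the \emph{local mean} of agent $i$ are
\[
\mathcal N_i(t)=\{j\in\V:\|x_j(t)-x_i(t)\|\le\epsilon\},\qquad
m_i(t)=\frac1{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}x_j(t).
\]
The bounded noisy HK model of \cite{SJYC} is
\begin{equation}\label{model}
x_i(t+1)=\Pi\big(m_i(t)+\xi_i(t+1)\big),
\end{equation}
where $\Pi$ truncates each coordinate to $[-1,1]$. The noises $\xi_i(t)$ are i.i.d. with a law $\nu$ that does not depend on $n$. Throughout the paper,
\begin{equation}\label{noise}
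\E\,\xi=0,\qquad \sigma^2:=\E\|\xi\|^2>0,\qquad \|\xi\|\le\delta\le\epsilon/2\quad\text{a.s.}
\end{equation}
We denote by $\mathcal F_t$ the history up to time $t$.

\begin{defn}
Let $d_\V(t)=\max_{i,j}\|x_i(t)-x_j(t)\|$. The quasi-synchronization time and its worst-case mean are
\[
T=\inf\{t\ge0:d_\V(t)\le\epsilon\},\qquad \tau_n=\sup_{x(0)}\E\,T .
\]
\end{defn}

All local means coincide when $d_\V(t)\le\epsilon$, which gives the following known fact.

\begin{prop}[\cite{SCH,SJYC}]
Under \eqref{noise}, a.s. $d_\V(t)\le\epsilon$ for all $t\ge T$.
\end{prop}

For $d\ge2$, an upper bound on $\tau_n$ needs more than \eqref{noise}. For example, noise along the first axis never joins two agents whose second coordinates differ by more than $\epsilon$.

\begin{defn}
The noise is \emph{regular} if the support of $\nu$ contains a neighborhood of the origin.
\end{defn}

Uniform laws on centered balls or cubes and truncated centered Gaussians are regular.

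\section{Main Results}\label{sec:main}

\subsection{Case of linear time}

\begin{thm}\label{thm:fast}
Consider the system \eqref{model}--\eqref{noise}.
\begin{itemize}
\item[(a)] Let $d=1$. If $\delta<\epsilon/3$, then
\[
\tau_n\le1+\frac{12n}{\min\{\sigma^2,(\epsilon-3\delta)^2\}}.
\]
If $\nu$ is uniform on $[-\delta,\delta]$ with $\delta\le\epsilon/2$, then $\tau_n\le1+48n/\delta^2$.
\item[(b)] For every $d\ge1$ there is $c_d>0$ with the following property. If $\epsilon\le1/10$, $\delta\le c_d\epsilon^3$ and the noise is regular, then $\tau_n\le C(d,\epsilon,\nu)\,n$ for all $n$.
\item[(c)] For every $d\ge1$ and $\epsilon\le1/10$, we have $\tau_n\ge n/(384\sigma^2)$.
\end{itemize}
\end{thm}

In particular, for uniform noise on the line and $\epsilon\le1/10$, the time $\tau_n$ is comparable to $n/\delta^2$ with absolute constants. Parts (a) and (c) have short proofs, which we give first.

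\begin{proof}[Proof of Theorem \ref{thm:fast}(a) and (c)]
(a) Let $\gamma=\min\{\sigma^2,(\epsilon-3\delta)^2\}$ in the first case and $\gamma=\delta^2/4$ in the second. For $u\ge0$, let $Y$ be $\xi-u$ conditioned on $\xi-u\ge\delta-\epsilon$, whenever this event has positive probability. We claim that
\begin{equation}\label{eq:Y}
\E\,Y\le0,\qquad \E\,Y^2\ge\gamma .
\end{equation}
In the first case the conditioning is void if $u\le\epsilon-2\delta$, and otherwise $Y\le3\delta-\epsilon<0$. In the second case $Y$ is uniform on an interval $[l,h]$ with $l\le-\delta$ and $h\le\delta$, and $\E\,Y^2=(l^2+lh+h^2)/3\ge l^2/4$. This proves \eqref{eq:Y}.

Let $M(t)=\max_im_i(t)$, and let $S$ be the first time at which $M(t)\le-1+\epsilon-\delta$. All states lie in $[-1,-1+\epsilon]$ at time $S+1$, so $T\le S+1$. For $t<S$ put
\[
a=M(t)+\delta-\epsilon\in(-1,1),\qquad Y_j=m_j(t)+\xi_j(t+1)-M(t).
\]
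The set $J=\{j:x_j(t+1)\ge a\}$ equals $\{j:Y_j\ge\delta-\epsilon\}$, and it contains every agent attaining $M(t)$.

At time $t+1$, the confidence interval of each agent has left endpoint at most $a$. The average of the states in this interval does not decrease if we first add all states to its right and then remove all states below $a$. Since truncation does not raise the states in $J$,
\[
M(t+1)\le M(t)+U,\qquad U=\frac1{|J|}\sum_{j\in J}Y_j .
\]
Given $\mathcal F_t$ and $J$, the variables $Y_j$, $j\in J$, are independent and satisfy \eqref{eq:Y}. Hence $\E[U\mid\mathcal F_t]\le0$ and $\E[U^2\mid\mathcal F_t]\ge\gamma/n$. As $M(t)+U\le3$, the process $(3-M(t))^2$ has drift at least $\gamma/n$ before $S$. It takes values in $[4,16]$, so $\E\,S\le12n/\gamma$.

(c) Start $\lfloor n/2\rfloor$ agents at $(1/2,0,\dots,0)$ and the others at the opposite point. Until one of the two local means has moved by more than $1/4$, the groups neither interact nor reach the boundary. Until then, each local mean is a centered random walk with step variance at most $3\sigma^2/n$. Kolmogorov's inequality gives $\PP\{T\le t\}\le96\sigma^2t/n$. With $t=\lfloor n/(192\sigma^2)\rfloor$ we get $\E\,T\ge(t+1)/2\ge n/(384\sigma^2)$.
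\end{proof}

The proof of (a) relies on the order of the line. For (b) we use the truncated quadratic energy of the noiseless model \cite{RMF,Martinsson}, multiplied by a concave spatial weight. The weight produces a gain on every long edge of the neighbor graph, and this gain pays for the errors caused by the noise.

For the rest of this subsection we divide all lengths by $\epsilon$. The threshold is then $1$, and the space is $[-R,R]^d$ with $R=1/\epsilon\ge10$. We take $\delta=c_d/R^2$ as the bound on the rescaled noise. Put
\[
\varrho=1-2\delta,\qquad A=K_dR^2,\qquad \phi(x)=A-\|x\|^2 .
\]
We will choose $K_d\ge2d$ large and then $c_d$ small, so that $\delta A=c_dK_d$ is as small as we wish. An unsubscripted $C$ denotes a constant depending only on $d$. For $O\subset\V$ define
\[
L_O(m)=\sum_{i,j\in O}\big(\varrho^2-\|m_i-m_j\|^2\big)_+\,\phi(m_i)\ \in[0,A|O|^2].
\]

Consider one step, and write $m=m(t)$, $\xi=\xi(t+1)$, $x=x(t+1)$ and $m'=m(t+1)$. Let
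\[
G=\{(i,j)\in O^2:\|x_i-x_j\|\le1\},\qquad G^0=\{(i,j)\in O^2:\|m_i-m_j\|\le\varrho\}.
\]
Since $\|x_i-m_i\|\le\delta$, we have $G^0\subset G$. Let $D_i,D_i^0$ be the degrees in these graphs, loops included, and let $P,P^0$ be the operators that average over neighbors. The agents outside $O$ act through
\[
F_i=\sum_{j\in\mathcal N_i(t+1)\setminus O}(x_j-m_i'),\qquad i\in O.
\]
Indeed $m_i'=(Px)_i+F_i/D_i$. Both $m_i'$ and $(Px)_i$ are within $1$ of $x_i$, so $\|F_i\|\le2|O|$.

\begin{lem}\label{lem:energy}
For suitable $K_d$ and $c_d$, every step and every $O\subset\V$ satisfy
\[
L_O(m')-L_O(m)\ge\tfrac14W^0+\varrho^2Z+\Gamma,
\]
where $W^0=\sum_{G^0}\|m_i-m_j\|^2$ and
\begin{align*}
Z&=\sum_{i\in O}D_i^0\Big(\|(P^0m)_i\|^2-\|(P^0(m+\xi))_i\|^2\Big),\\
\Gamma&=-\sum_{i\in O}\Big(F_i\cdot\big(2\varrho^2m_i+4\phi(m_i)(m_i'-m_i)\big)+5\delta A\|F_i\|\Big).
\end{align*}
\end{lem}

\begin{proof}
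For $f=(f_i)_{i\in O}$ write $f_{ij}=f_i-f_j$ and
\[
\D(f)=\sum_G\|f_{ij}\|^2,\qquad \tilde L(f)=\sum_G(\varrho^2-\|f_{ij}\|^2)\,\phi(f_i).
\]
Put $g=P(x-m)$, $p=m'-g$, $\Delta=p-m$, $W=\D(m)$ and $Q=\sum_iD_i\|\Delta_i\|^2$. Then $\|g_i\|\le\delta$, $\|\Delta_i\|\le2$ and
\begin{equation}\label{eq:force}
D_i\Delta_i=F_i-\sum_{j:(i,j)\in G}m_{ij}.
\end{equation}
On $G\setminus G^0$ we have $\varrho<\|m_{ij}\|\le1+2\delta$. Therefore $|G\setminus G^0|\le2W$, and
\begin{equation}\label{eq:compare}
L_O(m')\ge\tilde L(m'),\qquad L_O(m)\le\tilde L(m)+16\delta AW .
\end{equation}

(i) We first show that, for some $\kappa=\kappa(d)>0$,
\begin{equation}\label{eq:two}
\D(\Delta)\le(4-\kappa)Q,\qquad \D(g)\le C\delta^2W .
\end{equation}
Let $\Sigma=\sum_G\|\Delta_i+\Delta_j\|^2=4Q-\D(\Delta)$. Partition space into congruent cubes of diameter $1$, and let $n_i$ count the agents of $O$ whose state lies in the cube of $x_i$. The agents in one cube form a clique, so $\Sigma\ge2\sum_jn_j\|\Delta_j\|^2$. Each $j$ has at most $Cn_j$ neighbors $i$ with $n_i\le n_j$. Hence
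\[
Q\le\sum_{G,\ n_i\le n_j}\big(\|\Delta_i\|^2+\|\Delta_j\|^2\big)
\le\sum_{G,\ n_i\le n_j}\big(2\|\Delta_i+\Delta_j\|^2+3\|\Delta_j\|^2\big)\le C\Sigma,
\]
which is the first bound.

Let $N_i$ be the neighborhood of $i$ in $G$. Comparing the uniform laws on $N_i$ and $N_j$ gives
$\|g_{ij}\|\le2\delta\max\{|N_i\setminus N_j|/D_i,\ |N_j\setminus N_i|/D_j\}$. Thus
\[
\D(g)\le8\delta^2\sum_i\frac1{D_i}\,\big|\{(j,l)\in N_i^2:(j,l)\notin G\}\big| .
\]
Every pair counted here has $\|m_{ij}\|^2+\|m_{il}\|^2\ge\varrho^2/2$. The second bound follows.

(ii) Next we pass from $m$ to $p$. With $\phi_i=\phi(m_i)$, the difference $\tilde L(p)-\tilde L(m)$ is the sum of three terms. By \eqref{eq:force}, the first is
\[
\varrho^2\sum_iD_i(\phi(p_i)-\phi_i)=\varrho^2\Big(W-Q-2\sum_im_i\cdot F_i\Big).
\]
Since $|\phi_i-\phi_j|\le CR$ on $G$, relations \eqref{eq:force} and \eqref{eq:two} bound the second:
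\begin{align*}
\sum_G\phi_i\big(\|m_{ij}\|^2-\|p_{ij}\|^2\big)
&=-2\sum_G(\phi_i+\phi_j)\,m_{ij}\cdot\Delta_i-\sum_G\phi_i\|\Delta_{ij}\|^2\\
&\ge4\sum_i\phi_i(D_i\Delta_i-F_i)\cdot\Delta_i-CR\sqrt{WQ}-(4-\kappa)AQ\\
&\ge(\kappa A-4dR^2)Q-4\sum_i\phi_iF_i\cdot\Delta_i-CR\sqrt{WQ}.
\end{align*}
Since $\|p_{ij}\|\le C$ on $G$ and $\D(p)\le2W+8Q$, the third satisfies
\[
\sum_G\|p_{ij}\|^2(\phi_i-\phi(p_i))\ge-CR\sqrt{\D(p)Q}\ge-CR\big(\sqrt{WQ}+Q\big).
\]
Now use $\varrho^2\ge3/4$ and $CR\sqrt{WQ}\le W/4+C^2R^2Q$, and take $K_d$ large. This gives
\begin{equation}\label{eq:step1}
\tilde L(p)-\tilde L(m)\ge\tfrac12(W+Q)-\sum_iF_i\cdot(2\varrho^2m_i+4\phi_i\Delta_i).
\end{equation}
Replacing $\Delta_i$ by $m_i'-m_i$ in the last sum costs at most $4\delta A\sum_i\|F_i\|$.

(iii) Finally we pass from $p$ to $m'=p+g$. By \eqref{eq:two}, the part $\sum_G\|f_{ij}\|^2\phi(f_i)$ of $\tilde L$ changes by at most
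\[
A\big(2\sqrt{\D(p)\D(g)}+\D(g)\big)+C\delta R\,\D(p)\le C\delta A(W+Q).
\]
The other part changes by $-\varrho^2\sum_i(2p_i+g_i)\cdot D_ig_i$. Replacing $p_i$ by $(Pm)_i$ here costs at most $2\delta\sum_i\|F_i\|$. With $g^0=P^0(x-m)$ and $e_i=D_i-D_i^0$, we have
\[
\|D_ig_i-D_i^0g_i^0\|\le\delta e_i,\qquad \|(Pm-P^0m)_i\|+\|g_i-g_i^0\|\le Ce_i/D_i .
\]
So replacing $G$ by $G^0$ costs at most $C\delta R\sum_ie_i\le C\delta AW$. What remains is
\[
\varrho^2\sum_iD_i^0\big(\|(P^0m)_i\|^2-\|(P^0x)_i\|^2\big).
\]
This is at least $\varrho^2Z$. Indeed, if a coordinate is truncated for one $G^0$-neighbor of $i$, then that coordinate has the same sign for all of them, because $R\ge10$. Truncation then reduces the absolute value of their average.

Adding these estimates to \eqref{eq:compare} and \eqref{eq:step1}, we obtain
\[
L_O(m')-L_O(m)\ge(\tfrac12-C\delta A)(W+Q)+\varrho^2Z+\Gamma.
\]
Since $W\ge W^0$, the lemma follows for small $c_d$.
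\end{proof}

The graph $G^0$ does not depend on the new noise. Hence, for an $\mathcal F_t$-measurable set $O$,
\begin{equation}\label{eq:EZ}
\E[Z\mid\mathcal F_t]=-|O|\,\E\|\xi\|^2\ge-|O| .
\end{equation}
The next lemma overcomes this negative drift by a change of measure of bounded cost.

\begin{lem}\label{lem:steer}
Suppose the noise is regular, and let $a\in(0,1]$, $B\ge0$ and $k\ge1$. Let $S$ be a stopping time, let $O_t$ be adapted sets with $|O_t|\le k$, and put $L_t=L_{O_t}(m(t))$. Suppose that a.s., for all $t<S$,
\[
\sum_{i\in O_t}\|m_i(t)\|\ge ak,\qquad L_{t+1}-L_t\ge\tfrac14W_t^0+\varrho^2Z_t-J_t,
\]
where $W^0_t$ and $Z_t$ refer to $O_t$, $J_t\ge0$ and $\sum_{t<S}J_t\le Bk^2$. Then $\E\,S\le C_*k$, where $C_*$ depends only on $a,B,d,R$ and $\nu$.
\end{lem}

\begin{proof}
Choose $\theta\in(0,1/4]$ such that $\theta[-R,R]^d$ lies in the support of $\nu$. For $r,w\in(0,1]$ define a law $\mathbb Q$ as follows. Given $\mathcal F_t$, the next noises are independent. For $j\in O_t$, with probability $w$ the noise $\xi_j(t+1)$ is drawn from $\nu$ conditioned on the ball of radius $r$ about $-\theta m_j(t)$. In all other cases it is drawn from $\nu$. By compactness, these balls have $\nu$-measure at least some $p_r>0$.

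Under $\mathbb Q$, the noise of $j\in O_t$ has mean within $wr$ of $-w\theta m_j$. Its total variance is at most $v$, where $v=1$ if $w<1$ and $v=r^2$ if $w=1$. Therefore
\[
\E_{\mathbb Q}[Z_t\mid\mathcal F_t]\ge w\theta\sum_iD_i^0\|(P^0m)_i\|^2-CRwrk^2-kv .
\]
Partition $[-R,R]^d$ into $N_0$ sets of diameter at most $1/2$. Then $\sum_i1/D_i^0\le N_0$. For $t<S$, the inequalities of Cauchy-Schwarz and Jensen give
\[
\frac{a^2k^2}{N_0}\le\sum_iD_i^0\|m_i\|^2\le2\sum_iD_i^0\|(P^0m)_i\|^2+2W_t^0 .
\]
Put $\gamma=\varrho^2\theta a^2/(4N_0)$. Choose $r$ with $CRr\le\gamma$ and $r^2\le\gamma/2$, and let $w=\min\{1,2/(\gamma k)\}$. Then
\[
\E_{\mathbb Q}\big[\tfrac14W_t^0+\varrho^2Z_t\mid\mathcal F_t\big]\ge\gamma wk^2-kv\ge\gamma k/2,\qquad t<S.
\]
Let $h=\lceil4(A+B)k/\gamma\rceil$. Since $0\le L_t\le Ak^2$, summing over $t<S\wedge h$ gives $\E_{\mathbb Q}[S\wedge h]\le h/2$. Thus $\mathbb Q\{S\le h\}\ge1/2$.

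The density of $\mathbb Q$ with respect to $\PP$ on $\mathcal F_h$ has second moment at most $(1+w^2/p_r)^{kh}$. This is bounded by a constant $C_1$ independent of $k$. By the Cauchy-Schwarz inequality, $\PP\{S\le h\}\ge1/(4C_1)$. The same argument applies conditionally on each later block of $h$ steps, so $\E\,S\le4C_1h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fast}(b)]
Let $\eta\in(0,\delta/16]$ be a constant to be fixed at the end. We first gather most agents in a core near the origin, and then show that the core absorbs the others before it moves away.

(i) Apply Lemmas \ref{lem:energy} and \ref{lem:steer} with $O_t=\V$, so that $\Gamma=0$, and with $a=\eta\delta/2$. From any initial state, after an expected time at most $C_\eta n$ we have $\sum_i\|m_i\|<an$. Restart the clock at this time. The set $\C_0=\{i:\|m_i(0)\|\le\delta/2\}$ then misses at most $\eta n$ agents.

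(ii) Define
\[
\C_{t+1}=\C_t\cup\{i:\|m_i(t)\|\le1-3\delta\},\qquad O_t=\V\setminus\C_{t+1},\qquad k_t=n-|\C_t| .
\]
The set $O_t$ is $\mathcal F_t$-measurable and has $k_{t+1}$ elements. Let $z_t$ be the average of $m_i(t)$ over $\C_t$. Let $S$ be the first time at which $\C_t=\V$ or $\|z_t\|>3\delta/4$.

We claim that $\|m_i(t)\|\le\delta$ for $i\in\C_t$ and $t<S$. This is true for $t=0$. If it holds at some $t<S$, then at time $t+1$ the agents of $\C_t$ are within $2\delta$ of the origin, and each agent of $\C_{t+1}$ sees all of them. Their average state is $z_t+\bar\xi_{t+1}$, where $\bar\xi_{t+1}$ is their average noise. Consequently
\begin{equation}\label{eq:core}
\|m_i(t+1)-z_t-\bar\xi_{t+1}\|\le\frac{2\,|\mathcal N_i(t+1)\setminus\C_t|}{|\mathcal N_i(t+1)|}\le2\eta,\qquad i\in\C_{t+1}.
\end{equation}
These local means are within $4\eta\le\delta/4$ of $z_{t+1}$, which proves the claim by induction. The same bound shows that $T\le S+1$ if $\C_S=\V$.

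(iii) We estimate $\Gamma$ for $O=O_t$ and $t<S$. The $i$th term of $\Gamma$ is $CA$-Lipschitz in $F_i$ and vanishes when $F_i=0$. So each $i\in O_t\setminus O_{t+1}$ contributes at least $-CAk_t$. Likewise, each $j\in\C_{t+1}\setminus\C_t$ changes $\Gamma$ by at most $CAk_t$.

It remains to consider the action of $\C_t$ on an agent $i\in O_{t+1}$. Suppose $i$ has $e_i>0$ neighbors in $\C_t$ at time $t+1$. Then
\[
\big|\|m_i\|-1\big|\le3\delta,\qquad 1-3\delta<\|m_i'\|\le3,
\]
and these neighbors contribute $-e_i(m_i'+O(\delta))$ to $F_i$. With $h=\|m_i'-m_i\|^2$ we have
\[
2m_i'\cdot m_i\ge2-h-C\delta,\qquad 2m_i'\cdot(m_i'-m_i)\ge h-C\delta .
\]
Their contribution to $\Gamma$ is therefore at least $e_i\big(2-C\delta A+(2\phi(m_i)-1)h\big)\ge e_i$, for small $c_d$.

Let $E_t=\sum_{i\in O_{t+1}}e_i$ and $L_t=L_{O_t}(m(t))$. Removing one agent from $O_t$ lowers $L_{O_t}$ by at most $2Ak_t$. Lemma \ref{lem:energy} now yields
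\begin{equation}\label{eq:stage2}
L_{t+1}-L_t\ge\tfrac14W_t^0+\varrho^2Z_t+E_t-CAk_t(k_t-k_{t+2}),\qquad t<S.
\end{equation}

(iv) Start from a stopping time before $S$ at which $k_t=k\ge1$, and stop at $S$ or as soon as $|O_t|\le k/2$. By \eqref{eq:stage2}, Lemma \ref{lem:steer} applies with $a=1/4$ and $B=2CA$. Thus, within expected time $O(k)$, either $S$ occurs or $k_t$ is halved. Summing over the halvings gives
\[
\E\,S\le C_2\eta n.
\]
Summing \eqref{eq:stage2} and using \eqref{eq:EZ}, we then get
\[
\E\sum_{t<S}E_t\le CAk_0^2+k_0\,\E\,S\le C_3\eta^2n^2 .
\]
The constants $C_2$ and $C_3$ depend on neither $\eta$ nor $n$.

Averaging the first inequality of \eqref{eq:core} over $\C_{t+1}$, and using $|\C_t|\ge n/2$, gives
\[
\|z_{t+1}-z_t-\bar\xi_{t+1}\|\le\frac{8E_t}{n^2}+\frac{16(k_t-k_{t+2})}{n}.
\]
The $\bar\xi_{t+1}$ are martingale differences with conditional second moments at most $2/n$. Hence
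\[
\E\|z_S-z_0\|\le\sqrt{2C_2\eta}+8C_3\eta^2+32\eta .
\]
Fix $\eta$ so that this is at most $\delta/8$. Since $\|z_0\|\le\delta/2$, with probability at least $1/2$ we have $\|z_S\|\le3\delta/4$, and then $\C_S=\V$.

So one attempt, consisting of step (i) and the following $S$ steps, has expected length $O(n)$ and succeeds with probability at least $1/2$, uniformly in the initial state. Repeating attempts and using the strong Markov property completes the proof.
\end{proof}

\subsection{Case of exponential time}

We return to the original units. We call the system \emph{exponentially slow} if there is $c>0$ such that, for every large $n$, a nonempty open set of initial states satisfies
\[
\PP\{T\le e^{cn}\}\le e^{-cn}.
\]

\begin{thm}\label{thm:slow}
Consider the system \eqref{model}--\eqref{noise}.
\begin{itemize}
\item[(a)] There are absolute constants $C_0,\epsilon_0>0$ with the following property. For every $d\ge2$ and $\epsilon\le\epsilon_0$, there is a regular noise with a $C^\infty$ density and amplitude $\delta\le C_0\epsilon^2$ for which the system is exponentially slow.
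\item[(b)] Let $d=1$, and let the noise take the values $\pm9\epsilon/20$ with probability $1/2$ each. Then the system is exponentially slow.
\end{itemize}
\end{thm}

\begin{rem}
On the line, $\tau_n\le e^{O(n)}$ always holds, because a bounded run of negative noises for all agents moves everyone to $-1$ (compare \cite{SCH}). Part (b) shows that this crude bound can be of the right order in the exponent.
\end{rem}

We deduce both parts from a general criterion. It describes a stationary state of an infinite population under a noise with finitely many values.

\begin{defn}\label{def:pattern}
Let $\nu_0$ be a positive probability vector on a finite set $\mathcal S\subset\mathbb R^d$. Let $\mathcal A$ be a finite set of \emph{labels}, with a positive probability vector $\pi$, points $c_a\in\mathbb R^d$ and a map $\chi:\mathcal A\times\mathcal S\to\mathcal A$. A \emph{type} $\alpha=(a,s)$ has mass $\mu(\alpha)=\pi(a)\nu_0(s)$ and position $X_\alpha=c_a+s$. Write $\alpha\sim\beta$ if $\|X_\alpha-X_\beta\|\le\epsilon$. These data form a \emph{pattern} for $\nu_0$ if the following hold.
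\begin{itemize}
\item[(P1)] The image of $\mu$ under $\chi$ is $\pi$. For each $\alpha$, the $\mu$-weighted mean of $X_\beta$ over $\beta\sim\alpha$ is $c_{\chi(\alpha)}$.
\item[(P2)] All $X_\alpha$ lie in $(-1,1)^d$. No distance between them equals $\epsilon$, and some distance exceeds $\epsilon$.
\item[(P3)] Draw an arc $a\to\chi(\beta)$ whenever $\beta\sim(a,s)$ for some $s$. The resulting directed graph on $\mathcal A$ is strongly connected and has a loop.
\end{itemize}
\end{defn}

A finite population following a pattern diffuses as a whole and can meet the boundary many times. The next lemma shows that it survives these contacts.

\begin{lem}\label{lem:pattern}
Suppose $\nu_0$ has a pattern. Then there is $\eta>0$ such that the system is exponentially slow for every noise $\xi=s+\zeta$ in which $s$ has law $\nu_0$ and $\|\zeta\|\le\eta$.
\end{lem}

\begin{proof}
Implied constants in this proof depend only on the pattern. Let $b=\frac12\min_{\alpha,s}\mu(\alpha)\nu_0(s)$ and $\eta\le b$. Assign initial types $\alpha_i(0)$ so that the number of agents of type $\alpha$ is within $1$ of $n\mu(\alpha)$. Take any initial state with $\|x_i(0)-X_{\alpha_i(0)}\|<\eta$, and define
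\[
\alpha_i(t+1)=\big(\chi(\alpha_i(t)),\,s_i(t+1)\big).
\]
These are independent Markov chains, and $\mu$ is stationary by (P1). So the expected type frequencies stay within $O(1/n)$ of $\mu$ at all times.

Call $t$ \emph{good} if, for all $\alpha$ and $s$, the fraction of agents with $\alpha_i(t)=\alpha$ and $s_i(t+1)=s$ is within $\eta$ of $\mu(\alpha)\nu_0(s)$. Each such fraction is then at least $b$. By Hoeffding's inequality, a given time fails to be good with probability $O(e^{-\eta^2n/2})$ for large $n$. By a union bound, it suffices to prove that $d_\V(t)>\epsilon$ as long as all times up to $t$ are good.

Let $e_i(t)=x_i(t)-X_{\alpha_i(t)}$. By (P2) there is $g>0$ such that, while $\max_{i,j}\|e_i-e_j\|<g$, two agents are neighbors exactly when their types are related by $\sim$. At a good time this implies $d_\V(t)>\epsilon$. By (P1), each coordinate of $e$ then satisfies
\begin{equation}\label{eq:rec}
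e_i(t+1)=\Pi_{\alpha_i(t+1)}\Big(\operatorname{mean}\{e_j(t):\alpha_j(t)\sim\alpha_i(t)\}+O(\eta)\Big).
\end{equation}
Here we use the same symbols for one fixed coordinate, and $\Pi_\alpha$ is the projection onto $[-1-X_\alpha,1-X_\alpha]$. Let $[l,r]\ni0$ be the intersection of these intervals, and put
\[
\Lambda(e)=\min_{z\in[l,r]}\max_i|e_i-z| .
\]

We show that \eqref{eq:rec} without the $O(\eta)$ term contracts $\Lambda$ along good times. Let $z$ attain the minimum $\Lambda$ at the start. Every $\Pi_\alpha$ moves points toward $z$, so all values stay in $[z-\Lambda,z+\Lambda]$.

For $0\le\theta\le\Lambda$, call a type \emph{$\theta$-low} if at least $bn$ of its agents have $e_i\le z+\Lambda-\theta$. If $\alpha$ is $\theta$-low and $\beta\sim\alpha$, then all types $(\chi(\beta),s)$ are $b\theta$-low one step later. By (P3), there is $K$ such that any two labels are joined by a path of length exactly $K$. So if one type is $\theta$-low, then all types are $b^{K+1}\theta$-low after $K+1$ steps. After $K+2$ steps, every agent has $e_i\le z+\Lambda-\gamma\theta$, where $\gamma=b^{K+2}$. The mirror statement holds for lower bounds.

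After the first step, at least $bn$ agents of one type share a common value. By symmetry, assume that this value is at most $z$. Then all values are at most $z+(1-\gamma)\Lambda$ after $K+3$ steps. There are two cases.
\begin{itemize}
\item If $z-\gamma\Lambda/2\ge l$, we use $z-\gamma\Lambda/2$ as the new center.
\item Otherwise $l>z-\Lambda/2$. Take a type whose interval has left endpoint $l$. After the first step, all its agents have $e_i\ge l$. By the mirror statement with $\theta=\Lambda/2$, all values are at least $z-(1-\gamma/2)\Lambda$ after $K+3$ steps. We keep the center $z$.
\end{itemize}
In both cases, $K+3$ steps multiply $\Lambda$ by at most $1-\gamma/2$.

Averaging and projection are nonexpansive in the maximum norm. So the omitted terms add only $O(\eta)$ to $\Lambda$ during a block of $K+3$ steps. Since $\Lambda(e(0))\le\eta$, we get $\Lambda(e(t))=O(\eta)$ in every coordinate, uniformly in $t$, for as long as \eqref{eq:rec} has held. For small $\eta$ this keeps $\max_{i,j}\|e_i-e_j\|$ below $g$. By induction, \eqref{eq:rec} holds as long as the times are good.
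\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow}(a)]
We construct a pattern in the plane of the first two coordinates. Divide lengths by $\epsilon$ again, so that the threshold is $1$ and the cube is $[-R,R]^d$. Let $N$ be an odd multiple of $3$ with $R/2\le N\le R$. Put $\rho=K/N$, where $K$ is a large absolute constant. We choose $\epsilon_0$ after $K$, so that $N$ exists and $\rho\le1/20$. Indices $k$ are taken modulo $N$, and $\mathsf R$ denotes the rotation by $2\pi/3$.

The pattern will be a ring of $N$ clusters. For each side of the ring we create two rare noise values, both shifted slightly outward. We choose the probabilities so that this pair dominates the interaction across that side.

(i) \emph{The noise values.} For $0\le k<N$ write
\[
\theta_k=\frac{2\pi k}N=\frac\pi6h_k+\vartheta_k,\qquad h_k\in\{0,\dots,11\},\quad 0\le\vartheta_k<\frac\pi6 .
\]
Let $u_k=(\cos\theta_k,\sin\theta_k)$ and $v_k=(\sin\theta_k,-\cos\theta_k)$. For a parameter $\ell\in(1-\rho/2,1)$, put
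\[
\rho_k=\rho\Big(1+\frac{h_k\bmod4}{10}\Big),\qquad b_k=(\ell+\rho_k)\tan\frac\pi N\le\frac{5\rho}K,\qquad y_k=\rho_ku_k .
\]
The set $Y=\{\pm y_k\}$ has $2N$ points, since $N$ is odd. On $Y$ define
\[
z(\pm y_k)=b_kv_k,\qquad H(\pm y_k)=\mp b_k\rho_k\vartheta_k,
\]
\[
s(y)=y+z(y),\qquad I(y)=\tfrac12\|y\|^2-H(y).
\]
For large $K$ we have $0<\|s(y)\|\le1.4\rho$ and
\begin{equation}\label{eq:H}
|H(y')-H(y)-z(y)\cdot(y'-y)|\le\tfrac14\|y-y'\|^2,\qquad y,y'\in Y.
\end{equation}
To check \eqref{eq:H}, first let $y=\pm y_k$ and $y'=\pm y_j$ have the same sign, with $h_k=h_j$. Put $\psi=\theta_j-\theta_k$. The left side is then $b_k\rho_k|\psi-\sin\psi|$, while $\|y-y'\|\ge\rho_k|\psi|/2$. In every other case, either the norms of $y$ and $y'$ differ by at least $\rho/10$, or their directions differ by at least $\pi/6$. Then $\|y-y'\|\ge\rho/10$, while the left side is $O(\rho^2/K)$. This proves \eqref{eq:H}.

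Since $z(y)\perp y$, inequality \eqref{eq:H} with $y$ and $y'$ exchanged gives the convexity property
\begin{equation}\label{eq:convex}
I(y')\ge I(y)+y\cdot\big(s(y')-s(y)\big)+\tfrac14\|y-y'\|^2 .
\end{equation}
Adding \eqref{eq:convex} for the two orders of a pair shows that $s$ is injective. Let $\mathcal S=\{0\}\cup s(Y)$.

(ii) \emph{The polygon.} Define points $p_k$ by
\[
p_{k+1}-p_k=(\ell+2\rho_k)u_k,\qquad \sum_kp_k=0 .
\]
As $\rho_{k+N/3}=\rho_k$, the polygon closes and $p_{k+N/3}=\mathsf Rp_k$. Its perimeter is at most $1.2N$, so $\|p_k\|\le0.6R$. For $s,s'\in\mathcal S$, write $(k,s)\approx(j,s')$ if $\|p_k+s-p_j-s'\|\le1$.

This relation always holds when $j=k$, with strict inequality. It never holds when $j$ and $k$ have cyclic distance $h\ge2$. Indeed, all sides are longer than $1$, and projecting the $h$ intermediate sides onto their middle direction gives
\[
\|p_j-p_k\|\ge\frac{\sin(h\pi/N)}{\sin(\pi/N)}\ge2\cos\frac\pi N>1+2.8\rho .
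\]

For consecutive vertices we have $(k,s(y_k))\approx(k+1,s(-y_k))$, the distance being $\ell$. We call this the \emph{leading pair} of side $k$. It satisfies $I(y_k)+I(-y_k)=\rho_k^2$. Any pair $(k,s)\approx(k+1,s')$ satisfies
\[
(s-s')\cdot u_k\ge2\rho_k-(1-\ell)>1.4\rho .
\]
So neither value is zero, and we may write $s=s(y)$ and $s'=s(y')$. Let $g$ be the least distance between points of $Y$, which does not depend on $\ell$. If the pair is not the leading one, then \eqref{eq:convex} at $y_k$ and at $-y_k$ yields
\begin{equation}\label{eq:dominate}
I(y)+I(y')-\rho_k^2\ge\rho_k\big((s-s')\cdot u_k-2\rho_k\big)+\frac{g^2}4\ge\frac{g^2}4-\rho_k(1-\ell).
\end{equation}
Fix $\ell$ so close to $1$ that the right side is positive for all $k$. We also arrange that no distance $\|p_{k+1}+s'-p_k-s\|$ equals $1$. This excludes only finitely many $\ell$, because each of these vectors is affine in $\ell$ with slope $u_k+O(1/N)\ne0$.

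(iii) \emph{The probabilities and masses.} For $\omega\in(0,1)$, define $M_k>0$ by
\begin{equation}\label{eq:mass}
M_kM_{k+1}\,\omega^{\rho_k^2}=\frac1{\ell+\rho_k}.
\end{equation}
This is a linear system for $\log M_k$. It has a unique solution because $N$ is odd, and uniqueness gives $M_{k+N/3}=M_k$. Put
\[
\nu_0(s(y))=q\,\omega^{I(y)},\qquad \nu_0(0)=1-q\sum_{y\in Y}\omega^{I(y)},\qquad
D_{k,s}=\sum_{(j,s')\approx(k,s)}M_j\nu_0(s').
\]
The terms with $j=k$ in $D_{k,s}$ sum to $M_k$, and the others are proportional to $q$. So we can choose $q=q(\omega)>0$ so small that $\nu_0(0)>0$ and
\begin{equation}\label{eq:deg}
M_k\le D_{k,s}\le(1+\omega)M_k\qquad\text{for all }k,s.
\end{equation}
The law $\nu_0$ is invariant under $\mathsf R$, and hence has mean zero.

(iv) \emph{The exact equilibrium.} For unknown points $\bar p_k$ in the plane, let
\[
c_{k,s}=\frac1{D_{k,s}}\sum_{(j,s')\approx(k,s)}M_j\nu_0(s')(\bar p_j+s').
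\]
We want to solve
\begin{equation}\label{eq:self}
\sum_s\nu_0(s)\,c_{k,s}=\bar p_k\qquad\text{for all }k.
\end{equation}
Subtract $\bar p_k$ and multiply by $M_k^2/q^2$. The terms with $j=k$ vanish because $\nu_0$ has mean zero, and \eqref{eq:self} becomes
\begin{equation}\label{eq:linear}
\sum_{j=k\pm1}\ \sum_{\substack{s,s':\\(k,s)\approx(j,s')}}\frac{M_k}{D_{k,s}}\cdot\frac{M_kM_j\nu_0(s)\nu_0(s')}{q^2}\,(\bar p_j-\bar p_k+s')=0 .
\end{equation}
Let $\omega\to0$. By \eqref{eq:dominate}--\eqref{eq:deg}, only the leading pairs survive, and the coefficients of \eqref{eq:linear} converge to those of
\begin{equation}\label{eq:limit}
\frac{\bar p_{k+1}-\bar p_k+s(-y_k)}{\ell+\rho_k}+\frac{\bar p_{k-1}-\bar p_k+s(y_{k-1})}{\ell+\rho_{k-1}}=0 .
\end{equation}
At $\bar p=p$, the left side of \eqref{eq:limit} equals
\[
\Big(u_k+v_k\tan\frac\pi N\Big)-\Big(u_{k-1}-v_{k-1}\tan\frac\pi N\Big).
\]
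This is zero, because both vectors have length $1/\cos(\pi/N)$ and argument $\theta_k-\pi/N$.

The left sides of \eqref{eq:linear} and \eqref{eq:limit} are affine maps of the space $\{\bar p:\bar p_{k+N/3}=\mathsf R\bar p_k\}$ into itself. Up to sign, the linear part of \eqref{eq:limit} is the Laplacian of a cycle with positive weights. Its kernel consists of constant sequences, so it is invertible on this space. Hence \eqref{eq:linear} has a solution for all small $\omega$, and this solution tends to $p$. By \eqref{eq:deg}, also $c_{k,s}\to p_k$.

(v) \emph{The pattern.} Take labels $(k,s)$ with points $c_{k,s}$ and with $\pi(k,s)$ proportional to $M_k\nu_0(s)$. Put $\chi((k,s_0),s)=(k,s)$. Fix $\omega$ so small that (P2) holds and
\[
((k,s_0),s)\sim((j,s_0'),s')\quad\Longleftrightarrow\quad(k,s)\approx(j,s').
\]
This is possible because no distance in (ii) equals $1$. The map $\chi$ sends $\mu$ to $\pi$. Summing over $s_0'$ with the help of \eqref{eq:self} shows that the mean seen by $((k,s_0),s)$ is $c_{k,s}$, so (P1) holds. Any two labels with the same $k$ are joined by arcs, loops included, and the leading pairs join consecutive values of $k$ in both directions. So (P3) holds.

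Finally, add to $s$ an independent $\zeta$ with a smooth radial density on $\mathbb R^d$, positive at the origin and supported in a sufficiently small ball. The resulting noise has mean zero and a smooth density, and it is regular because $\nu_0(0)>0$. In the original units its amplitude is at most $2\rho\epsilon\le\min\{4K\epsilon^2,\epsilon/2\}$. Lemma \ref{lem:pattern} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow}(b)]
Measure lengths in units of $\delta/992$, where $\delta=9\epsilon/20$. The noise is then $\pm992$, and the threshold is $1984+220\frac49$. Take labels $a=-6,\dots,6$, with $c_{-a}=-c_a$ and $\pi(\pm a)=w_a/40$, $w_{-a}=w_a$, given by
\[
\begin{array}{c|ccccccc}
a&0&1&2&3&4&5&6\\\hline
c_a&0&607/13&82&150&303&721&937\\
w_a&2&3&8&4&2&1&1
\end{array}
\]
Types with the same sign are at distance at most $1874$, so they are neighbors. The types $(a,+)$ and $(b,-)$ are at distance $1984+c_a-c_b$. They fail to be neighbors exactly when $c_a-c_b>220\frac49$, and equality never occurs.

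The mean position of all types is zero. So if $(a,+)$ misses exactly the types $(b,-)$ with $b\in B$, then its local mean is
\[
\frac{\sum_{b\in B}w_b(992-c_b)}{80-\sum_{b\in B}w_b}.
\]
This gives the following table.
\[
\begin{array}{c|c|c|c}
a&B&\text{local mean}&\chi(a,+)\\\hline
-6,-5&\varnothing&0&0\\
-4,-3&b\le-5&3642/78=607/13&1\\
-2,-1,0,1&b\le-4&6232/76=82&2\\
2&b\le-3&10800/72=150&3\\
3&b\le-2&19392/64=303&4\\
4&b\le2&34608/48=721&5\\
5,6&b\le4&39354/42=937&6
\end{array}
\]
Put $\chi(a,-)=-\chi(-a,+)$. The weights $w_a$ in the seven rows add up to $2,6,16,8,4,2,2$, that is, to $w_0,2w_1,\dots,2w_6$. Together with the table, this proves (P1). All positions are within $2\delta<1$ of the origin in the original units, so (P2) holds. The graph in (P3) contains the arcs
\[
0\to2\to3\to4\to5\to6\to0,\qquad 6\to6,\qquad -3\to1\to2,
\]
and their mirror images, so (P3) holds. The conclusion follows from Lemma \ref{lem:pattern} with $\zeta=0$.
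\end{proof}

\section{Discussion and Conclusions}\label{sec:end}

We have shown that a finite mean quasi-synchronization time in a bounded space covers two very different regimes. Let $\delta^*(d,\epsilon)$ be the supremum of those $\delta\le\epsilon/2$ for which every regular noise of amplitude at most $\delta$ gives $\tau_n=O(n)$. For small $\epsilon$, Theorems \ref{thm:fast} and \ref{thm:slow} give
\[
\frac\epsilon3\le\delta^*(1,\epsilon)\le\frac\epsilon2,\qquad
c_d\,\epsilon^3\le\delta^*(d,\epsilon)\le C_0\,\epsilon^2\quad(d\ge2).
\]
The same bounds hold if $O(n)$ is replaced by polynomial or by subexponential growth. In unbounded space, the transition found in \cite{SJYC} lies between dimensions two and three. For large populations in a bounded space, there is already a transition between dimensions one and two.

For noise-based control, the shape of the noise matters as well as its amplitude. On the line, uniform noise and coin flips of the same amplitude $0.45\epsilon$ give linear and exponential worst-case times, respectively. Stronger noise can also be slower, since coin flips of amplitude $0.3\epsilon$ give linear time.

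Several questions remain open. We have not determined the exponent of $\delta^*(d,\epsilon)$ for $d\ge2$ within the range from $2$ to $3$. The noise in Theorem \ref{thm:slow}(a) is designed for the given $\epsilon$, and we do not know whether a weak noise symmetric under $\xi\mapsto-\xi$ can have the same effect. Finally, the exponential bounds hold on particular open sets of initial states. It would be interesting to know how often random initial opinions lead to such states.

\end{document}
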